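\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathcal R}
\newcommand{\ex}{\mathbf E}
\newcommand{\pr}{\mathbf P}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\step}[1]{\medskip\noindent{\em Step #1.}\/ }

\title{Relaxed Harvesting with General Prices and Catastrophes: Optimal Policies and the Exact Cost of Chattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stockbridge and Zhu identified an optimal relaxed policy for harvesting a diffusing population when the price decreases with the population size. We strengthen their theorem in two ways. First, we allow any continuous price and add state-dependent catastrophes. We give a necessary and sufficient condition for an explicit threshold policy to be optimal; this policy may combine continuous harvesting with lump removals. Second, for a decreasing $C^1$ price, we determine how much of the relaxed value is lost when harvests must be at least $\delta$ time units apart. The loss is $C_1\delta^{1/2}+o(\delta^{1/2})$. For smooth, nondegenerate data it is
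\[
C_1\delta^{1/2}+C_2\delta^{2/3}+C_3\,\delta\log(1/\delta)+O(\delta).
\]
All three constants are explicit, and $C_2$ involves the first zero of the derivative of the Airy function. An explicit periodic policy is optimal to within $O(\delta)$.

\medskip\noindent{\bf Key Words.} Singular stochastic control, relaxed control, chattering, jump diffusion, Airy function.

\medskip\noindent{\bf AMS subject classification.} 93E20, 60J60, 60J76.
\end{abstract}

\section{Introduction}

We consider a population which is exposed to random fluctuations and occasional catastrophes, and which is harvested for revenue. Its size $X$ starts from $X(0-)=x_0>0$ and obeys, between catastrophes,
\begin{equation}\label{sde}
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t)-dZ(t),
\end{equation}
where $W$ is a Brownian motion and $Z$ is the cumulative harvest. The coefficients are continuous on $[0,\infty)$, and $\sigma>0$ on $(0,\infty)$. Catastrophes move the population from $x$ into $dy$ at rate $\nu(x,dy)$. Here $\nu(x,\cdot)$ is a measure on $[0,x]$, weakly continuous in $x\ge0$, whose total mass $\lambda(x)$ is bounded. The state $0$ is absorbing. We write $Y$ for the unharvested process and assume that it does not explode. A lot of size $z$ taken from a population of size $x$ earns $f(x)z$, where the price $f:[0,\infty)\to[0,\infty)$ is continuous. The aim is to maximize the expected revenue, discounted at rate $r>0$.

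For $\nu=0$ and nonincreasing $f$, \citet{A00} computed the value under a shape condition. In general this value is only approached, by ``chattering'' policies which take ever smaller lots at ever shorter intervals; see also \citet{SSZ} and \citet{ALO}. \citet[Theorem 2.1]{SZ} proved that it is attained in a relaxed model. \citet{M13} studied optimality near the boundary, and for a constant price \citet{S26} recently found necessary and sufficient conditions for reflection at a threshold to be optimal. Downward jumps were treated, again for a constant price, by \citet{L08} and \citet{AR}. State-dependent marginal payoffs also appear in \citet{JJZ}, but there a lump is valued by integrating along it, so splitting it changes nothing.

These results leave two questions. The first is what replaces the theorem of Stockbridge and Zhu when the price is not monotone, for instance because a scarce species is costly to catch. Theorem~\ref{thm1} answers this, with catastrophes included. The second is how close an actual harvester, who needs some time between harvests, can come to the relaxed value. Theorems~\ref{thm2} and~\ref{thm3} show that the formula of Stockbridge and Zhu is the leading term of an explicit expansion. To our knowledge, even the order of the first correction was not known.

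The work closest to this expansion concerns trading. \citet{LMW} studied combined linear and quadratic trading costs. For a small quadratic cost, \citet{Rej} used formal matched asymptotics to find a boundary layer of cube-root width with profile $-\Ai'/\Ai$, and a square-root regime outside it. The same profile appears here. We combine it with Langer's change of variable \citep[Chapter 11]{Olver} to obtain rigorous bounds for the problem with discrete harvests. For the convergence of control at Poisson times to singular control, see \citet{LS}.

\subsection{Formulation of the Relaxed and Restricted Models}

Let $\R=\{(x,z):0\le z\le x\}$ and define
\begin{gather*}
Ag=\tfrac12\sigma^2g''+bg'+Ng,\qquad Ng(x)=\int\big(g(y)-g(x)\big)\,\nu(x,dy),\\
Bg(x,z)=\frac{g(x-z)-g(x)}{z}\quad(z>0),\qquad Bg(x,0)=-g'(x).
\end{gather*}
Let $\mathcal D$ consist of the functions in $C^2[0,\infty)$ which are constant for large $x$. Following \citet{KS} and \citet{SZ}, a {\em relaxed solution} is a pair $(X,\Gamma)$ adapted to a filtration satisfying the usual conditions. The process $X\ge0$ is c\`adl\`ag, and $\Gamma$ is a random measure on $\R\times[0,\infty)$ which is finite on bounded time intervals. With $\tau=\inf\{t\ge0:X(t)=0\}$, we require that
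\begin{equation}\label{mg}
g(X(t\wedge\tau))-g(x_0)-\int_0^{t\wedge\tau}Ag(X(s))\,ds-\int_{\R\times[0,t\wedge\tau]}Bg\,d\Gamma
\end{equation}
be a mean zero martingale for each $g\in\mathcal D$. The reward and the value are
\[
J(x_0,\Gamma)=\ex\int_{\R\times[0,\tau]}e^{-rs}f(x)\,\Gamma(dx\times dz\times ds),\qquad V(x_0)=\sup J(x_0,\Gamma).
\]

A {\em $\delta$-policy} harvests only at stopping times $\tau_0,\tau_1,\dots$, possibly infinite, with $\tau_{n+1}\ge\tau_n+\delta$. At time $\tau_n$ it lowers the population from $X_n^-$ to an $\mathcal F_{\tau_n}$-measurable level $X_n^+\in[0,X_n^-]$. Between these times $X$ has the dynamics of $Y$. Put
\[
V_\delta(x_0)=\sup\ex\sum_ne^{-r\tau_n}f(X_n^-)(X_n^--X_n^+),
\]
the supremum being over all $\delta$-policies. A lot $z$ taken from $x$ at time $t$ corresponds to an atom of $\Gamma$ of mass $z$ at $(x,z,t)$, so $V_\delta\le V$. The {\em periodic policy with lot function $z(\cdot)$} has $\tau_n=n\delta$ and $X_n^+=X_n^--z(X_n^-)$.

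\section{Threshold Policies and Main Results}

As in \citet{SZ}, we assume that there is a function $\psi\in C[0,\infty)\cap C^2(0,\infty)$ with
\[
\psi(0)=0,\qquad \psi'>0\ \text{ and }\ (A-r)\psi=0\ \text{ on }(0,\infty).
\]
We call $u\in C[0,\infty)$ {\em superharmonic} if it is locally Lipschitz on $(0,\infty)$ and satisfies there, in the sense of distributions,
\begin{equation}\label{super}
u''\le F[u]:=2\sigma^{-2}(ru-bu'-Nu).
\end{equation}
For smooth $u$ this says $(A-r)u\le0$.

Our policies have two parts. The first is an instantaneous passage from $x$ down to $y$. Let
\[
E=\{y\}\cup\{v\in[y,x]:f(v)=\textstyle\max_{[v,x]}f\}.
\]
For $v\in(y,x]$ put $v^+=\min(E\cap[v,x])$ and $v^-=\max(E\cap[y,v])$. Let $\gamma_{x,y}$ be the image of Lebesgue measure on $(y,x]$ under the map $v\mapsto(v^+,v^+-v^-)\in\R$. Thus $\gamma_{x,y}$ harvests continuously on $E$ and crosses each gap of $E$ in one lot. Its revenue will be seen to be
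\[
Q(x,y)=\int_y^x\max_{[v,x]}f\;dv.
\]

The second part keeps the population in $[0,b^*]$. For $(b^*,z^*)\in\R$, the policy $\Gamma_{b^*,z^*}$ reflects the population at $b^*$ if $z^*=0$, and takes a lot $z^*$ at each visit to $b^*$ if $z^*>0$. It is zero if $b^*=0$. Put
\[
\kappa(x,z)=\frac{f(x)}{-B\psi(x,z)},\qquad (x,z)\in\R,\ x>0.
\]
Let $\kappa^*=\kappa(b^*,z^*)$, with $\kappa^*=0$ if $b^*=0$, and define
\begin{equation}\label{U}
U(x)=\begin{cases}\kappa^*\psi(x),&0\le x\le b^*,\\[1ex]
\displaystyle\max_{0\le y\le b^*}\{\kappa^*\psi(y)+Q(x,y)\},&x>b^*.\end{cases}
\end{equation}
Let $y(x)$ be the largest maximizer. The policy $\Gamma^*$ applies $\gamma_{x_0,y(x_0)}$ at time $0$ if $x_0>b^*$, and then follows $\Gamma_{b^*,z^*}$.

\begin{thm}\label{thm1}
For every $(b^*,z^*)\in\R$ we have $J(x_0,\Gamma^*)=U(x_0)$. The policy $\Gamma^*$ is optimal for all $x_0>0$ if and only if
\begin{enumerate}
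\item[{\rm(a)}] either $b^*=0$, or $(b^*,z^*)$ maximizes $\kappa$; and
\item[{\rm(b)}] $U$ is superharmonic.
\end{enumerate}
In particular, put $h=f/\psi'$ and suppose that
\begin{enumerate}
\item[{\rm(M)}] $f$ is nonincreasing, $h$ is nonincreasing on $(b^*,\infty)$, and $h(x)\le h(b^*)$ for $0<x<b^*$.
\end{enumerate}
Then {\rm(a)} and {\rm(b)} hold with $z^*=0$, and
\begin{equation}\label{Vmono}
V(x_0)=\kappa^*\psi(x_0\wedge b^*)+\int_{b^*}^{x_0\vee b^*}f(y)\,dy.
\end{equation}
\end{thm}

The theorem of Stockbridge and Zhu is the last assertion with $\nu=0$ and the further hypothesis $f\in C^1(b^*,\infty)$.

Without monotonicity the answer can be quite different. Let $b(x)=b_1x$ and $\sigma(x)=\sigma_1x$, let catastrophes halve the population at a constant rate $\lambda$, and let $r=\sigma_1^2+2b_1-\frac34\lambda>0$. Then $\psi(x)=x^2$. For $f(x)=x^2e^{-x}$, the function $\kappa(x,z)=f(x)/(2x-z)$ is largest at $b^*=z^*=1$, and $y(x)=0$. On $[0,1]$, $[1,2]$ and $[2,\infty)$ respectively, $U(x)$ equals
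\[
e^{-1}x^2,\qquad x^3e^{-x},\qquad 8e^{-2}+\int_2^xf(y)\,dy.
\]
The ratio $U'/\psi'$ is continuous and nonincreasing, so (b) holds by Lemma~\ref{concave} below. It is therefore optimal to reduce a large population continuously to $2$ and then to take the rest in one lot. For $x_0\le1$, the best reflection policy earns only half of the value.

We now turn to $V_\delta$. When (M) holds and $f\in C^1(0,\infty)$, put
\[
q=-f'\ge0,\qquad \ell=(r-A)V\ge0,\qquad C_1(x_0)=\int_{b^*}^{x_0\vee b^*}\sqrt{2q(x)\ell(x)}\,dx.
\]
All three are explicit, by \eqref{Vmono}.

\begin{thm}\label{thm2}
Assume {\rm(M)} and $f\in C^1[0,\infty)$. For each $x_0>0$, as $\delta\downarrow0$,
\[
V_\delta(x_0)=V(x_0)-C_1(x_0)\,\delta^{1/2}+o(\delta^{1/2}).
\]
The same formula holds for the supremum over periodic policies.
\end{thm}

To interpret $C_1$, note that a lot $z$ forgoes about $qz^2/2$ in price, while the wait after it costs about $\ell\delta$. The least cost per unit harvested is $\sqrt{2q\ell\delta}$.

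The next two terms come from a neighborhood of $b^*$. For these we assume (M) with $b^*>0$, together with the following conditions.
\begin{enumerate}
\item[(R)] $\sigma\in C^2(0,\infty)$, $f,h\in C^3(0,\infty)$ and $\ell\in C^2[b^*,\infty)$.
\item[(N)] $q>0$ on $[b^*,\infty)$, $h''(b^*)<0$, and $\sup_{(0,x]}h<h(b^*)$ for $0<x<b^*$.
\end{enumerate}
When $\nu=0$, condition (R) holds as soon as $b,\sigma\in C^2$ and $f\in C^3$. All the conditions hold, for example, when $\nu=0$, $b$ and $\sigma$ are constant, and $f(x)=e^{-cx}$ with $0<c<2b/\sigma^2$. Indeed, $(1/h)''>0$ in that case, and $1/h$ has an interior minimum.

Let $\Ai$ be the Airy function and let $-\alpha=-1.0187\ldots$ be the largest zero of $\Ai'$. Set $\Pi(t)=-\Ai'(t)/\Ai(t)$ for $t\ge-2$, and $\Pi(t)=\Pi(-2)$ for $t<-2$. Define
\[
\omega=\left(\frac{q\sigma^2}{\psi'|h''|}(b^*)\right)^{1/3},\qquad
\zeta(x)=\begin{cases}(x-b^*)/\omega,&x\le b^*,\\[1ex]
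\displaystyle\left(\frac32\int_{b^*}^x\sqrt{\frac{2\ell(y)}{q(y)\sigma^4(y)}}\,dy\right)^{2/3},&x>b^*.\end{cases}
\]

\begin{thm}\label{thm3}
Assume {\rm(M)} with $b^*>0$, {\rm(R)} and {\rm(N)}. For each $x_0>0$, as $\delta\downarrow0$,
\begin{equation}\label{expansion}
V_\delta(x_0)=V(x_0)-C_1(x_0)\,\delta^{1/2}-C_2(x_0)\,\delta^{2/3}-C_3(x_0)\,\delta\log\frac1\delta+O(\delta),
\end{equation}
where
\[
C_2(x_0)=\tfrac12\alpha^2\omega^2|h''(b^*)|\,\psi(x_0\wedge b^*),\qquad
C_3(x_0)=\tfrac1{12}\,q(b^*)\sigma^2(b^*)\,I_{\{x_0>b^*\}}.
\]
The periodic policy with lot function
\begin{equation}\label{lot}
z_\delta(x)=x\wedge\Big(\delta^{2/3}\sigma^2(x)\,\zeta'(x)\,\big[\Pi(\delta^{-1/3}\zeta(x))\big]^+\Big)
\end{equation}
earns $V_\delta(x_0)-O(\delta)$.
\end{thm}

Under these hypotheses the loss has exact order $\delta^{1/2}$ for $x_0>b^*$, and exact order $\delta^{2/3}$ for $x_0\le b^*$. The policy \eqref{lot} begins to harvest below the relaxed threshold, at $b^*-\alpha\omega\delta^{1/3}$.

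\section{The Proof of Theorem~\ref{thm1}}

We treat $x_0\le b^*$ and $x_0>b^*$ in turn, and then prove necessity. Both cases rest on the following bound. Write $S_c=\inf\{t\ge0:X(t)\le c\}$.

\begin{lem}\label{verify}
Let $u$ be superharmonic, with $u(0)=0$ and
\begin{equation}\label{obstacle}
u(x)-u(y)\ge f(x)(x-y),\qquad 0\le y\le x.
\end{equation}
Then $V\le u$.
\end{lem}

\begin{proof}
Let $(X,\Gamma)$ be a relaxed solution.

\step1 We show that $\Gamma$ has no mass at times in $[0,\tau]\setminus\bigcup_{c>0}[0,S_c]$. Let $S=\lim_{c\downarrow0}S_c\le\tau$. Fix $M>1$ and a nondecreasing $g\in\mathcal D$ with $g(x)=x$ on $[0,M]$. For $c<1$, optional sampling in \eqref{mg} gives
\[
\ex\Big[I_{\{S_c\le t\}}\Big(g(X(S\wedge t))+\Gamma\big(\{x\le M\}\times(S_c,S\wedge t]\big)\Big)\Big]\le c+\|Ag\|_\infty\,\ex[S\wedge t-S_c\wedge t].
\]
The right side tends to $0$ with $c$. Hence $X(S)=0$ on $\{S<\infty\}$, so that $S=\tau$. Since $M$ and $t$ are arbitrary, there is also no mass at time $S$ on the event that $S_c<S$ for all $c$.

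\step2 Fix $M>x_0+1$ and let $w=u(\cdot\wedge M)$. By \eqref{obstacle}, $u$ is nondecreasing. The function $w$ is superharmonic: inequality \eqref{super} is unchanged below $M$, the kink at $M$ is concave, and $F[w]\ge0$ above $M$.

For a function $g$ write $g_n(x)=\int g(x+s)\eta_n(s)\,ds$, where $\eta_n$ is a smooth probability density with compact support in $(0,1/n)$. Then $w_n\in\mathcal D$ is nonnegative and nondecreasing, and $w_n\to w$ uniformly. By \eqref{obstacle},
\[
-Bw_n(x,z)\ge f_n(x)I_{\{x\le M-1\}}.
\]
Also $w_n''\le(F[w])_n$. The coefficients are continuous and $w'$ is locally bounded, so $(F[w])_n-F[w_n]\to0$ uniformly on $[c,M]$ for each $c>0$. On $[M,\infty)$ we have $(A-r)w_n\le0$. Therefore $(A-r)w_n\le o(1)$ uniformly on $[c,\infty)$. The discounted form of \eqref{mg} now yields
\[
\ex\int_{\R\times[0,S_c\wedge t]}e^{-rs}f_n(x)I_{\{x\le M-1\}}\,d\Gamma\le w_n(x_0)+o(1).
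\]
Let $n\to\infty$, using Fatou's lemma, and then let $M,t\to\infty$ and $c\downarrow0$. By Step 1, $J(x_0,\Gamma)\le u(x_0)$.
\end{proof}

\subsection{Case 1: $0<x_0\le b^*$}

\begin{prop}\label{case1}
If $0<x_0\le b^*$, then $J(x_0,\Gamma_{b^*,z^*})=\kappa^*\psi(x_0)$. Under {\rm(a)} this equals $V(x_0)$.
\end{prop}

\begin{proof}
For the process controlled by $\Gamma=\Gamma_{b^*,z^*}$, It\^o's formula gives
\[
\psi(x_0)=\ex\big[e^{-r(S_c\wedge t)}\psi(X(S_c\wedge t))\big]+\ex\int_{\R\times[0,S_c\wedge t]}e^{-rs}(-B\psi)\,d\Gamma.
\]
The first term is at most $\psi(c)+e^{-rt}\psi(b^*)$. The measure $\Gamma$ charges only the point $(b^*,z^*)$ of $\R$, at which $f=-\kappa^*B\psi$. Letting $c\downarrow0$ and $t\to\infty$ proves the first claim. Under (a), Lemma~\ref{verify} applies to $\kappa^*\psi$.
\end{proof}

\subsection{Case 2: $x_0>b^*$}

\begin{prop}\label{case2}
If $x_0>b^*$, then $J(x_0,\Gamma^*)=U(x_0)$. Under {\rm(a)}, the function $U$ is continuous and satisfies \eqref{obstacle}. Under {\rm(a)} and {\rm(b)}, $V=U$.
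\end{prop}

\begin{proof}
In the definition of $\gamma_{x,y}$, every maximizer of $f$ on $[v,x]$ belongs to $E$, and hence to $[v^+,x]$. Thus $f(v^+)=\max_{[v,x]}f$. In the integral $-\int Bg\,d\gamma_{x,y}$, a gap $(v^-,v^+)$ contributes $g(v^+)-g(v^-)$, and $E$ contributes $\int_Eg'$. Consequently
\begin{equation}\label{gamma}
\int f\,d\gamma_{x,y}=Q(x,y),\qquad -\int Bg\,d\gamma_{x,y}=g(x)-g(y)\quad(g\in\mathcal D\cup\{\psi\}).
\end{equation}
The second identity shows that $\Gamma^*$, with the process restarted from $y(x_0)$, satisfies \eqref{mg}. The first identity and Proposition~\ref{case1} give its reward.

Assume (a). By \eqref{gamma}, $Q(b^*,y)\le\kappa^*(\psi(b^*)-\psi(y))$. Since $Q$ is continuous, so is $U$, including at $b^*$. Inequality \eqref{obstacle} follows from (a) when $x\le b^*$. When $x>b^*$, it follows from \eqref{U} and
\[
Q(x,y')\ge f(x)(x-y)+Q(y,y'),\qquad y'\le y\le x.
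\]
Here one takes $y'=y$ if $y\le b^*$, and otherwise takes for $y'$ the maximizer defining $U(y)$. Lemma~\ref{verify} gives the last claim.
\end{proof}

The next lemma extends Lemma 3.3 of \citet{SZ}.

\begin{lem}\label{concave}
Let $u\in C[0,\infty)\cap C^1(0,\infty)$ with $u(0)=0$. If $\bar h=u'/\psi'$ is nonincreasing, then $u$ is superharmonic.
\end{lem}

\begin{proof}
For fixed $x$, the function $D_x=u-\bar h(x)\psi$ vanishes at $0$, is nondecreasing on $[0,x]$, and has $D_x'(x)=0$. Hence
\begin{equation}\label{Dx}
F[u](x)-\bar h(x)\psi''(x)=2\sigma^{-2}(x)\big(rD_x(x)-ND_x(x)\big)\ge0.
\end{equation}
On the other hand, $u''=\bar h\psi''+\psi'\,d\bar h\le\bar h\psi''$ as distributions.
\end{proof}

Suppose now that (M) holds and $z^*=0$. The mean value theorem and the monotonicity of $f$ give $\kappa(x,z)\le h(v)$ for some $v\in(0,x]$, which proves (a). We have $Q(x,y)=\int_y^xf$, and $y(x)=b^*$ because $\kappa^*\psi'\ge f$ on $(0,b^*)$. So $U$ is the right side of \eqref{Vmono}, and $U'/\psi'=h(\cdot\vee b^*)$. Lemma~\ref{concave} gives (b).

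\subsection{Necessity of the Conditions}

\begin{prop}
If $V=U$ on $(0,\infty)$, then {\rm(a)} and {\rm(b)} hold.
\end{prop}

\begin{proof}
Let $b^*>0$ and let $(x,z)\in\R$ with $x>0$. For $0<x_0\le x\wedge b^*$, Proposition~\ref{case1} gives $\kappa(x,z)\psi(x_0)\le V(x_0)=\kappa^*\psi(x_0)$. This proves (a), and so $U$ is continuous.

For (b) we compare with a policy that waits, as in \citet{S26}. Let $I\subset(0,\infty)$ be a compact interval, and let $T$ be the earlier of the exit time from $I$ and the first catastrophe. Wait until $T$ and then use $\Gamma^*$, which depends measurably on its starting point. This shows that
\[
v(x):=\ex_x[e^{-rT}U(Y(T))]\le U(x),\qquad x\in I.
\]
By the Feynman--Kac formula, $v$ is the solution of
\begin{equation}\label{ode}
\tfrac12\sigma^2v''+bv'-(r+\lambda)v=-\int U(y)\,\nu(\cdot,dy)
\end{equation}
which agrees with $U$ at the ends of $I$.

Let $v_0$ solve \eqref{ode} on $(0,\infty)$. Let $v_1,v_2$ be positive solutions of the homogeneous equation such that $s=v_2/v_1$ has $s'>0$. Write $U=v_0+v_1\Psi(s)$, as in \citet{DK}. The inequalities $v\le U$ say that $\Psi$ lies above its chords, so $\Psi$ is concave. Hence $U$ is locally Lipschitz, and $U''-F[U]=v_1s'\,d(\Psi'\circ s)\le0$.
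\end{proof}

This completes the proof of Theorem~\ref{thm1}.

\section{The Proof of Theorem~\ref{thm2}}

Fix $x_0$ and put $L=(x_0\vee b^*)+1$, $K=L+2$ and $\e=\delta^{1/3}$. Let $T_M$ be the first time at which the population, before any lot due at that time is removed, is at least $M$. There are no upward jumps, so levels are reached from below without overshoot. The letters $c$ and $C$ denote positive constants which do not depend on $\delta$.

\subsection{Preliminary Estimates}

\begin{lem}\label{short}
For $y\in[0,K]$ and $t\le1$ we have $\ex_y|Y(t\wedge T_K)-y|^2\le Ct$. For each compact $I\subset(0,\infty)$ there is $t_0>0$ such that
\[
\pr_y\big(Y(t)>y,\ T_{y+1}>t\big)\ge\tfrac13,\qquad y\in I,\ 0<t\le t_0.
\]
\end{lem}

\begin{proof}
The coefficients, jump sizes and jump rate are bounded on $[0,K]$, which gives the first bound. Outside an event of probability $O(t)$, the process has no catastrophe and stays in a fixed small neighborhood of $y$ until time $t$. By the continuity of $\sigma$, $Y(t)-y=\sigma(y)W(t)+o(\sqrt t)$ in probability, uniformly for $y\in I$. So the probability in question tends uniformly to $\frac12$.
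\end{proof}

A {\em test function} is a piecewise $C^2$ function $u\in C[0,\infty)\cap C^1(0,\infty)$ with $u(0)=0$, for which $k=(r-A)u$ is bounded on bounded subsets of $(0,\infty)$. Set $k(0)=0$ and
\[
G(x,y)=f(x)(x-y)-u(x)+u(y),\qquad H(y)=\ex_y\int_0^{\delta\wedge T_K}e^{-rt}k(Y(t))\,dt.
\]
Relative to $u$, these are the gain from a lot and the cost of the wait which follows it.

\begin{lem}\label{compare}
Let $u$ be a test function, which may depend on $\delta$.
\begin{enumerate}
\item[{\rm(i)}] If $u\ge0$, $k\ge0$ and $G(x,y)\le H(y)$ for $0\le y<x$, then $V_\delta(x_0)\le u(x_0)$.
\item[{\rm(ii)}] Suppose that $u$ and $k$ are bounded on $[0,K]$ uniformly in $\delta$. Let $z(\cdot)$ be a lot function with $z\ge c\sqrt\delta$ on $[L,L+1]$, and put $\Delta(x)=G(x,x-z(x))-H(x-z(x))$. Then the periodic policy earns at least
\begin{equation}\label{lower}
u(x_0)+\ex\sum_{n\delta<T_{L+1}}e^{-rn\delta}\Delta(X_n^-)-o(\delta).
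\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Apply It\^o's formula, localized away from $0$, and pass to the limit by bounded convergence. For $M\ge K$, the expected revenue of a $\delta$-policy before $T_M$ is found to be
\begin{equation}\label{identity}
u(x_0)-u(M)\ex e^{-rT_M}+\ex\sum_{\tau_n<T_M}e^{-r\tau_n}G(X_n^-,X_n^+)-\ex\int_0^{T_M}e^{-rt}k(X(t))\,dt.
\end{equation}
The intervals $(\tau_n,\tau_n+\delta)$ are disjoint and contain no harvest. In case (i), the last expectation is therefore at least $\ex\sum_{\tau_n<T_M}e^{-r\tau_n}H(X_n^+)$. So \eqref{identity} is at most $u(x_0)$, and we let $M\to\infty$.

In case (ii), take $M=K$ and write $T=T_{L+1}$. The last two terms of \eqref{identity} combine into $\ex\sum_{n\delta<T_K}e^{-rn\delta}\Delta(X_n^-)$. Revenue from $T_K$ on is nonnegative. Thus \eqref{lower} holds with an error of at most $C\delta^{-1}\ex e^{-rT}$.

To bound this error, let $\Lambda(x)=e^{(x-L)/\e}$. Since $A\Lambda\le C\e^{-2}\Lambda$ on $(0,K]$, we have $\ex_y\Lambda(Y(\delta\wedge T))\le e^{C\e}\Lambda(y)$. For small $\delta$, the quantity $e^{C\e}\Lambda(x-z(x))$ is at most $2$ when $x<L$. When $L\le x\le L+1$, it is at most $e^{C\e-c\sqrt\e}\Lambda(x)\le\Lambda(x)$. Summing over the periods gives
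\[
e^{1/\e}\,\ex e^{-rT}\le\Lambda(x_0)+2\sum_{n\ge0}e^{-rn\delta}\le C/\delta.
\]
Hence the error is $o(\delta)$.
\end{proof}

We also need some properties of $\ell$. Take $u=V$ in Lemma~\ref{concave} and put
\[
d(x)=D_x(x)=\int_0^x\big(\bar h(y)-\bar h(x)\big)\psi'(y)\,dy.
\]
This function is nonnegative and nondecreasing. By \eqref{Dx}, for $x>b^*$,
\begin{equation}\label{ell}
\ell(x)=-\tfrac12\sigma^2\psi'h'(x)+rD_x(x)-ND_x(x),\qquad 0\le-ND_x(x)\le\lambda(x)d(x).
\end{equation}
In particular $\ell\ge rd$. If $d(x)=0$, then $h$ is constant on $(b^*,x]$, and so $\ell(x)=0$. When $b^*>0$ we have $h'(b^*)=0$, so $\ell$ is continuous and vanishes on $(0,b^*]$. When $b^*=0$ and $f\in C^1[0,\infty)$, we have $V\in C^2[0,\infty)$, so $\ell$ extends continuously to $0$.

\subsection{The Two Bounds}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We first bound all $\delta$-policies, and then construct periodic ones.

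\step1 Let $\mathcal O=\{x:b^*<x<x_0,\ q(x)\ell(x)>0\}$. If $\mathcal O$ is empty, then $C_1(x_0)=0$ and the bound $V_\delta\le V$ suffices. Otherwise fix $\eta\in(0,1)$ and a nonzero $\varphi\in C_c^1(\mathcal O)$ with $0\le\varphi\le(1-\eta)\sqrt{2q\ell}$. Put
\[
u=V-\sqrt\delta\,\Phi,\qquad \Phi(x)=\int_0^x\varphi.
\]
Let $x_1=\min\operatorname{supp}\varphi$. The function $(A-r)\Phi$ is bounded and vanishes below $x_1$, while $\ell\ge rd(x_1)>0$ on $[x_1,\infty)$. For small $\delta$ we thus have $u\ge0$ and $k\ge(1-C\sqrt\delta)\ell\ge0$. Let $I\subset\mathcal O$ be a compact neighborhood of $\operatorname{supp}\varphi$. By Lemma~\ref{short}, $H\ge\delta\ell-o(\delta)$ uniformly on $I$.

Write $z=x-y$. Since $V'\ge f$,
\[
G(x,y)\le\sqrt\delta\int_y^x\varphi(v)\,dv-\int_y^xq(v)(v-y)\,dv.
\]
Suppose that $G(x,y)>0$. Then $[y,x]$ meets $\operatorname{supp}\varphi$, so it contains a subinterval of $I$ of length $c(z\wedge1)$. The right side is then at most $C\sqrt\delta(z\wedge1)-c(z\wedge1)^2$. Therefore $z\le C\sqrt\delta$ and $[y,x]\subset I$, and
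\[
G(x,y)\le\sqrt\delta\,\varphi(y)z-\tfrac12q(y)z^2+o(\delta)\le(1-\eta)^2\delta\ell(y)+o(\delta)\le H(y).
\]
Lemma~\ref{compare}(i) gives $V(x_0)-V_\delta(x_0)\ge\sqrt\delta\int\varphi$ for small $\delta$. The supremum of $\int\varphi$ over $\varphi$ and $\eta$ is $C_1(x_0)$.

\step2 Fix $\eta>0$ and $\varphi\in C^1[b^*,\infty)$ with $\varphi>\sqrt{2(q+\eta)\ell}$ on $[b^*,K]$. Now put
\[
u=V-\sqrt\delta\,\Phi,\qquad\Phi(x)=\frac{\varphi(b^*)}{\psi'(b^*)}\psi(x\wedge b^*)+\int_{b^*}^{x\vee b^*}\varphi,
\]
omitting the first term of $\Phi$ if $b^*=0$. Then $k=0$ below $b^*$, and $k=\ell+O(\sqrt\delta)$ on $(b^*,K]$. Take
\[
z(x)=x\wedge\frac{\sqrt\delta\,\varphi(x)}{q(x)+\eta}\quad\text{on }(b^*,K],\qquad z=0\quad\text{elsewhere}.
\]
If $b^*>0$, then $V'-f=o(\sqrt\delta)$ within distance $O(\sqrt\delta)$ of $b^*$, because $h'(b^*)=0$. So in all cases, uniformly for $x\in(b^*,L+1]$ and with $z=z(x)$,
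\[
G(x,x-z)=z\big(\sqrt\delta\,\varphi(x)-\tfrac12q(x)z+o(\sqrt\delta)\big)\ge z\sqrt\delta\,\big(\tfrac12\varphi(x)-o(1)\big).
\]
Lemma~\ref{short} gives $H(x-z)\le\delta\ell(x)+o(\delta)$. By the choice of $\varphi$, it follows that $\Delta(x)\ge c\delta$ when $z(x)<x$. When $z(x)=x$ we have $\Delta(x)\ge0$, since $H(0)=0$. If $b^*=0$, the sum in \eqref{lower} is therefore nonnegative.

Let $b^*>0$. Then $\Delta\ge c\delta$ on all of $(b^*,L+1]$ for small $\delta$. For $x\le b^*$, use the strong Markov property at $T_{b^*}$, the equality $\ell(b^*)=0$ and Lemma~\ref{short}. They give, uniformly in $x$,
\[
-\Delta(x)=H(x)\le o(\delta)\,\pr_x(T_{b^*}<\delta)\le o(\delta)\,\pr_x\big(Y(\delta)>b^*,\ T_{L+1}>\delta\big).
\]
So the expected negative part of the $n$th term in \eqref{lower} is at most the expected positive part of the next term. The expected sum is again nonnegative.

The periodic policy thus earns at least $V(x_0)-\sqrt\delta\,\Phi(x_0)-o(\delta)$. Finally let $\eta\downarrow0$ and let $\varphi\to\sqrt{2q\ell}$ uniformly on $[b^*,K]$. If $b^*>0$ then $\varphi(b^*)\to0$, so in both cases $\Phi(x_0)\to C_1(x_0)$.
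\end{proof}

\section{The Proof of Theorem~\ref{thm3}}

We construct test functions depending on a parameter $\theta$. A large negative $\theta$ gives an upper bound, a large positive $\theta$ gives a lower bound, and the two bounds differ by $O(\delta)$.

Until the last step of the proof, the constants $c$, $C$ and those in $O(\cdot)$ are {\em independent of $\theta$}. Each estimate is asserted for $\e=\delta^{1/3}\le\e_0(\theta)$. In particular, we take $\theta^2\e\le1$.

\subsection{Construction of the Test Functions}

The function $\Ai$ solves $\Ai''=t\Ai$ and is positive on $[-2,\infty)$. This equation and the standard expansions of $\Ai$ and $\Ai'$ \citep[Chapter 11]{Olver} give
\begin{equation}\label{airy}
\Pi'=\Pi^2-t\quad(t>-2),\qquad \Pi(t)=\sqrt t+\frac1{4t}+O(t^{-5/2})\quad(t\ge1).
\end{equation}
Moreover $\Ai^2\,\Pi'=\int_t^\infty\Ai^2>0$. By \eqref{airy}, $\Pi'=\frac12t^{-1/2}+O(t^{-2})$ and $\Pi''=2\Pi\Pi'-1=O(t^{-3/2})$. Hence $(1+|\Pi|)(\Pi'+|\Pi''|)$ is bounded on $(-2,\infty)$.

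By \eqref{ell} and (N), $\ell>0$ on $(b^*,\infty)$. Since $d(x)=O((x-b^*)^2)$, we also have $\ell'(b^*+)=\frac12\sigma^2\psi'|h''|(b^*)$. With $s=x-b^*\ge0$, we may therefore write $2\ell/(q\sigma^4)=sg(s)$, where $g$ is positive and $C^1$, and $g(0)=\omega^{-3}$. Then
\[
\frac\zeta s=\Big(\frac32\int_0^1\sqrt{v\,g(vs)}\,dv\Big)^{2/3},\qquad \zeta'=\sqrt{\frac{g}{\zeta/s}}.
\]
So $\zeta$ is $C^1$ and piecewise $C^2$, with $\zeta'>0$ and $\zeta'(b^*)=1/\omega$.

Choose $b_0\in(0,b^*)$ so that $q>0$ and $h$ is increasing on $[b_0,b^*]$. On $[b_0,\infty)$ put
\[
m=q\sigma^2\zeta',\qquad a=\frac{m^2}{2q}=\tfrac12\sigma^2m\zeta',
\]
and extend both functions as constants to $[0,b_0]$. They are positive and Lipschitz on $[0,K]$, and $a\zeta=\ell$ on $[b^*,\infty)$. Define
\[
\rho(x)=\big[\Pi(\zeta(x)/\e+\theta\e)+\theta\e\big]^+,\qquad p=\e^2m\rho.
\]
The function $\rho$ is nondecreasing. Since $\Pi(-\alpha)=0$ and $\Pi'(-\alpha)=\alpha$, it vanishes exactly on an interval $[0,\beta]$, where
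\begin{equation}\label{beta}
\beta=b^*-\alpha\omega\e+O(|\theta|\e^2).
\end{equation}
The properties of $\Pi$ show that $\rho\ge c\e^{-1/2}$ on $[L,K]$, and that on $(\beta,K]$
\begin{equation}\label{bounds}
\rho\le C\e^{-1/2},\qquad \rho'\le\frac{C}{\e(1+\rho)},\qquad|(\rho^2)''|\le\frac C{\e^2},\qquad|p'|\le\frac{C\e}{1+\rho}.
\end{equation}

For $\theta>0$ let $\chi=1$. For $\theta<0$ let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,L]$ and to $0$ on $[L+1,\infty)$. The test function is
\[
u=U_\beta-P,\qquad U_\beta(x)=h(\beta)\psi(x\wedge\beta)+\int_\beta^{x\vee\beta}f,\qquad P(x)=\int_0^x\chi p.
\]
The function $h$ varies by $O(\e^2)$ on $[\beta,b^*]$. So, uniformly in $x$,
\begin{equation}\label{shift}
V(x)-U_\beta(x)=\big(h(b^*)-h(\beta)\big)\psi(x\wedge b^*)+O(\e^3)=O(\e^2).
\end{equation}

\subsection{The Cost of Waiting and the Gain from a Lot}

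Below, $\vartheta$ stands for a quantity in $[c,C]$, which may depend on all the variables and may change from line to line.

\begin{lem}\label{wait}
Let $|\theta|$ be sufficiently large. Then on $(0,K]$
\begin{equation}\label{k}
k=\e a\rho^2-\theta\vartheta\e^2(1+\rho)I_{(\beta,\infty)}.
\end{equation}
For $\beta\le y\le L+1$ and $0<t\le\delta$,
\begin{equation}\label{Ek}
\ex_y\big[e^{-rt}k(Y(t));\,t<T_K\big]=\e a(y)\rho^2(y)-\theta\vartheta\e^2(1+\rho(y)).
\end{equation}
Consequently, for these $y$,
\begin{equation}\label{H}
H(y)=\frac{p^2(y)}{2q(y)}-\theta\vartheta\e^5(1+\rho(y)).
\end{equation}
\end{lem}

\begin{proof}
Jumps go downward, so $k=0$ below $\beta$.

\step1 We claim that $(r-A)U_\beta=a\zeta+O(\e^2)$ on $(\beta,K]$. The difference $V-U_\beta$ is constant on $[b^*,\infty)$, so \eqref{shift} gives
\begin{equation}\label{ellbeta}
(r-A)U_\beta=\ell+O(\e^2)\quad\text{uniformly on }(b^*,\infty).
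\end{equation}
For $\beta<x\le b^*$, the function $U_\beta-h(x)\psi$ is $O(\e^2)$ on $[0,x]$. At $x$, its first derivative is zero and its second derivative is $\psi'h'(x)$. Hence $(r-A)U_\beta(x)=-\frac12\sigma^2\psi'h'(x)+O(\e^2)$. Both this expression and $a\zeta(x)$ equal $\ell'(b^*+)(x-b^*)+O(\e^2)$, which proves the claim.

\step2 As $\rho$ is nondecreasing, $0\le P\le C\e^2\rho$ on $[0,K]$. On $[L,K]$, where $\chi$ may differ from $1$, we have $\rho'\le C\rho$. Thus on $(\beta,K]$
\[
(A-r)P=\tfrac12\sigma^2\e^2m\rho'+O(\e^2\rho).
\]
The Riccati equation in \eqref{airy} gives
\[
\tfrac12\sigma^2\e^2m\rho'=\e a\big((\rho-\theta\e)^2-\zeta/\e-\theta\e\big)=\e a\rho^2-a\zeta-\theta\e^2a(1+2\rho)+\theta^2\e^3a.
\]
Adding the result of Step 1, we obtain
\[
k=\e a\rho^2-\theta\e^2a(1+2\rho)+O(\e^2(1+\rho)).
\]
This is \eqref{k} when $|\theta|$ is large.

\step3 Write $\hat Y=Y(t\wedge T_K)$. We have $\e a\rho^2\le C$, and $\pr_y(T_K\le t)\le C\delta$ by Lemma~\ref{short}. So the first term of \eqref{k} contributes $\e\,\ex_y[(a\rho^2)(\hat Y)]+O(\delta)$ to the left side of \eqref{Ek}. By \eqref{bounds} and Lemma~\ref{short},
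\[
\e\,\ex_y\big[|a(\hat Y)-a(y)|\rho^2(\hat Y)\big]\le C\sqrt\e\;\ex_y\Big[|\hat Y-y|\Big(\rho(y)+\frac{|\hat Y-y|}\e\Big)\Big]\le C\e^2(1+\rho(y)).
\]
The function $\rho^2$ is $C^1$ and piecewise $C^2$, with $|A\rho^2|\le C\e^{-2}$. Dynkin's formula gives $\e\,\ex_y\rho^2(\hat Y)=\e\rho^2(y)+O(\e^2)$. The contribution of the first term is therefore $\e a(y)\rho^2(y)+O(\e^2(1+\rho(y)))$.

For the second term, Lemma~\ref{short} and the monotonicity of $\rho$ give
\[
\tfrac13(1+\rho(y))\le\ex_y\big[1+\rho(Y(t));\,Y(t)>\beta,\ t<T_K\big]\le1+\rho(y)+C\sqrt\e.
\]
For large $|\theta|$ this term absorbs the errors, and \eqref{Ek} follows. Integrating over $t$ gives \eqref{H}, because $\delta\e a\rho^2=p^2/(2q)$.
\end{proof}

For $\beta\le y\le x\le L+1$ define
\[
G_0(x,y)=\int_y^xp(v)\,dv-\int_y^xq(v)(v-y)\,dv.
\]
Then $G\le G_0$, with equality when $\theta>0$.

\begin{lem}\label{gain}
Let $z=x-y$. If $G_0(x,y)>0$, then $z\le Cp(y)$. Whenever $z=O(p(y))$,
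\begin{equation}\label{G}
G_0(x,y)=\frac{p^2(y)}{2q(y)}-\frac{q(y)}2\Big(z-\frac{p(y)}{q(y)}\Big)^2+O(\e^5\rho(y)).
\end{equation}
\end{lem}

\begin{proof}
Since $|p'|\le C\e$ and $q\ge c$, we have $G_0\le p(y)z-cz^2$. This proves the first claim. By \eqref{bounds} and the monotonicity of $\rho$,
\[
G_0(x,y)=p(y)z-\tfrac12q(y)z^2+O\Big(\frac{\e z^2}{1+\rho(y)}+z^3\Big).
\]
For $z\le C\e^2\rho(y)$ the error is $O(\e^5\rho(y)+\e^6\rho^3(y))$, and $\e\rho^2\le C$.
\end{proof}

\subsection{Comparison and Expansion}

\begin{proof}[Proof of Theorem~\ref{thm3}]
We check the two parts of Lemma~\ref{compare}, and then evaluate $u(x_0)$.

\step1 Let $\theta$ be large and negative. The function $P$ is $O(\sqrt\delta)$ and vanishes on $[0,\beta]$, so $u\ge0$. By \eqref{k}, $k\ge0$ on $(0,K]$. Above $K$, \eqref{ellbeta} gives $k\ge rd(K)-C\sqrt\delta>0$. In particular $H\ge0$.

For $\beta\le y<x\le L+1$, Lemma~\ref{gain} and \eqref{H} give
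\[
G(x,y)\le\frac{p^2(y)}{2q(y)}+C\e^5\rho(y)\le H(y).
\]
The first inequality also shows that $G(x,\beta)\le0$ for these $x$.

It remains to treat the other lots. By (N), $h\le h(\beta)$ on $(0,\beta]$ for small $\e$. Thus $u'\ge f$ on $(0,\beta]$ and on $[L+1,\infty)$, and $G\le0$ for lots within $[0,\beta]$ or within $[L+1,\infty)$. Since $f$ is nonincreasing,
\[
G(x,y)\le G(x,v)+G(v,y),\qquad y\le v\le x.
\]
Split an arbitrary lot at $\beta$ and at $L+1$. If $y\le\beta$ or $y\ge L+1$, we get $G(x,y)\le0$. Otherwise we get $G(x,y)\le G(x\wedge(L+1),y)\le H(y)$. Lemma~\ref{compare}(i) yields $V_\delta(x_0)\le u(x_0)$.

\step2 Let $\theta$ be large and positive, and use the lot function \eqref{lot}. For small $\e$, it vanishes on $[0,b_0]$, and on $[b_0,K]$ it is the function $p/q$ formed with $\theta=0$. Since $\Pi$ is nondecreasing and Lipschitz,
\[
0\le p/q-z_\delta\le C\theta\e^3\quad\text{on }[b_0,K].
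\]
Also $z_\delta\ge c\sqrt\delta$ on $[L,L+1]$.

If $x\le\beta$, then $z_\delta(x)=0$ and $\Delta(x)=-H(x)$. The function $k$ vanishes below $\beta$, and \eqref{Ek} is negative at $y=\beta$ for every $t\in(0,\delta]$. The strong Markov property at $T_\beta$ gives $H(x)\le0$.

If $\beta<x\le L+1$, put $z=z_\delta(x)$ and $y=x-z$. Then $z\le Cp(x)\le C\e(x-\beta)$, so $y>\beta$. From $p(x)\le p(y)+C\e z$ we get $z\le Cp(y)$. Since $|(p/q)'|\le C\e$,
\[
\Big(z-\frac{p(y)}{q(y)}\Big)^2\le C(\theta\e^3+\e z)^2\le C\e^6\big(\theta^2+\rho^2(y)\big)\le C\e^5.
\]
Now \eqref{G} and \eqref{H} give $\Delta(x)\ge(c\theta-C)\e^5(1+\rho(y))\ge0$. By Lemma~\ref{compare}(ii), the policy earns at least $u(x_0)-o(\delta)$.

\step3 Fix either of the two values of $\theta$; constants may now depend on it. By \eqref{beta} and \eqref{shift},
\[
V(x_0)-U_\beta(x_0)=C_2(x_0)\,\delta^{2/3}+O(\delta).
\]
Define $x_\e>b^*$ by $\zeta(x_\e)=\e$. The interval $[\beta,x_\e]$ has length $O(\e)$, and $p=O(\e^2)$ on it. So $P(x_\e)=O(\delta)$. In particular $P(x_0)=O(\delta)$ when $x_0\le b^*$.

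Let $x_0>b^*$. On $[x_\e,x_0]$ we have $\chi=1$, and \eqref{airy} gives
\[
p=\e^2m\,\Pi(\zeta/\e)+O(\delta)=\sqrt\delta\,m\sqrt\zeta+\delta\,\frac m{4\zeta}+O\big(\e^{9/2}\zeta^{-5/2}+\delta\big).
\]
The error integrates to $O(\delta)$. Since $m\sqrt\zeta=\sqrt{2q\ell}$, the first term integrates to $C_1(x_0)\sqrt\delta+O(\delta)$. Finally,
\[
\frac{m(x)}{4\zeta(x)}=\frac{q(b^*)\sigma^2(b^*)}{4(x-b^*)}+O(1),\qquad x_\e-b^*\sim\omega\delta^{1/3},
\]
so the second term integrates to $C_3(x_0)\,\delta\log(1/\delta)+O(\delta)$.

For both values of $\theta$, then, $u(x_0)$ equals the right side of \eqref{expansion}. By Steps 1 and 2, so do $V_\delta(x_0)$ and the reward of the policy \eqref{lot}.
\end{proof}

\end{document}
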